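# The Exact Recovery Threshold of Iterative Support Shrinking for the $\ell_{2,q}$ Model with Long Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative support shrinking is known to converge to a stationary point of the group sparse $\ell_{p,q}$-$\ell_r$ model. We study when it finds the true signal. We take $p=2$, noiseless Gaussian measurements at rate $\delta$, and $g\to\infty$ groups of equal size $n\gg\log g$. The signal has at most $\sigma g$ nonzero groups and at most exponential dynamic range. For every $0<q<1$ we find the exact worst-case threshold $\delta_q(\sigma)$ for recovery in a bounded number of steps. The exponent $q=2/3$ is critical. If $q\le2/3$ and $\sigma\le4/5$, then $\delta_q(\sigma)=\sigma$, which is optimal even when the support is known. If $q>2/3$, there are rates above $\sigma$ at which no number of steps suffices. The order $\log g$ for the group size is sharp. For $q\le 2/3$ and $\sigma\le4/5$, the algorithm also succeeds at rates where global minimization of its own objective fails.

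## 1. Introduction

The subject of this paper is the group sparse model
$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^g\|x_i\|_p^q+F_r(x),\qquad 0<q<1.\tag{1.1}$$
Here $x$ consists of $g$ groups $x_i\in\mathbb R^n$, $N=gn$, and $A\in\mathbb R^{M\times N}$. The fidelity term is $F_r(x)=\frac1{r\alpha}\|Ax-y\|_r^r$ for $1\le r<\infty$, and $F_\infty(x)=\frac1\alpha\|Ax-y\|_\infty$. We take $p=2$ and mainly treat the noiseless limit, with true signal $\bar x$:
$$\min\ \sum_i\|x_i\|_2^q\quad\text{subject to}\quad Ax=A\bar x .\tag{1.2}$$

Xue, Feng and Wu [1] proposed the algorithm InISSAPL for (1.1). It linearizes the regularizer without smoothing, solves a weighted convex problem, and permanently deletes each group that becomes zero. They proved convergence to a stationary point. This does not imply recovery, because stationarity places no condition on a zero group. Their experiments suggest much more: the method recovers more signals than the group Lasso, its success depends on $q$, and it improves with the group size.

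Let $\delta$ be the limit of $M/N$ and $\sigma$ the fraction of nonzero groups. Earlier recovery results fall into three classes.

The first concerns convex programs and message passing. As $n\to\infty$, group basis pursuit has threshold $\delta=2\sigma-\sigma^2$ [2,3]. Message passing with James–Stein shrinkage reaches $\delta=\sigma$ [3,4], but it is not a descent method for (1.1).

The second concerns minimizers of nonconvex objectives [5–7]. These results do not say which point a descent method reaches.

The third concerns reweighting [8]. A two-step scalar scheme improves on basis pursuit for certain amplitude distributions [9]. Reweighted least squares, including a group version, was analyzed in [10] with fresh measurements at every step, and the reuse of measurements was left open there. General state evolution results [11] describe averages over coordinates. Averages are not enough for support shrinking, where the loss of one true group is fatal.

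We analyze the unsmoothed iteration with a single Gaussian matrix. The signal is independent of the matrix, and its nonzero group norms differ by a factor of at most $e^N$. The following results hold with probability tending to one, and (i)–(iii) assume $n/\log g\to\infty$.

(i) There is an explicit threshold $\delta_q(\sigma)<2\sigma-\sigma^2$. Above it, each such signal is recovered exactly after a number of steps depending only on $q,\sigma,\delta$. Below it, no bounded number of steps suffices for some signals (Theorems 5.1 and 6.2).

(ii) If $q\le2/3$ and $\sigma\le4/5$, then $\delta_q(\sigma)=\sigma$. If $q>2/3$ and $\delta$ is slightly above $\sigma$, all iterates stay away from a signal whose nonzero groups have equal norms (Proposition 3.3 and Theorem 6.2).

(iii) For every $q$, the global minimizers of (1.2) stay away from such a signal when $\delta$ is slightly above $\sigma$ (Theorem 6.4). Thus for $q\le2/3$ and $\sigma\le4/5$ the algorithm outperforms global minimization.

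(iv) If $n\to\infty$ but $n=o(\log g)$, the worst-case threshold is no better than that of group basis pursuit (Theorem 6.3).

For example, at the rate $\delta=1/4$ used in [1], group basis pursuit needs $\sigma<1-\sqrt3/2\approx0.134$. Support shrinking with long groups and $q\le2/3$ handles every $\sigma<1/4$. No method can go further, since the unknown nonzero entries would outnumber the equations.

The proof uses Gordon's inequality [12] and the leave-one-out idea [13,14]. The main new step shows that, given all but one block of $A$, the trajectory lies near one of polynomially many candidates. This step is modeled on the squeezing arguments that bound the dimension of attractors [15].

Section 2 gives preliminaries. Section 3 describes one step and defines the threshold. Section 4 proves a lower bound for every group. Section 5 proves recovery, and Section 6 proves sharpness. The appendix states the standard tools (T1)–(T4).

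## 2. Notations and preliminaries

Write $A=(A_1,\dots,A_g)$. The submatrix on a set $J$ of groups is $A_J$, and $A_{-i}$ omits group $i$. Norms are Euclidean or operator norms. Put $m=M/n$, $\kappa=1-q$ and $\operatorname{Av}f=\frac1g\sum_if_i$.

Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, and
$$g\to\infty,\qquad n\to\infty,\qquad M/N\to\delta,\qquad 0<\sigma<\delta<1 .$$
Orthonormalizing the rows, as in [1], does not change (1.2). The groups are *long* if $n/\log g\to\infty$. In that case $\log N=o(n)$.

The signal $\bar x\ne0$ is deterministic. Write $\bar x_i=a_ie_i$ with $a_i\ge0$ and $\|e_i\|=1$. Let $a_{\min}$ and $a_{\max}$ be the extreme nonzero values of $a_i$.

- The signal is *$\sigma$-admissible* if at most $\sigma g$ groups are nonzero and $a_{\max}\le e^Na_{\min}$.
- It is *$\sigma$-flat* if $\lfloor\sigma g\rfloor$ groups have norm one and the others vanish.

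Fix a set $S$ of $\lfloor\sigma g\rfloor$ groups containing the support.

"W.h.p." means with probability tending to one. The $o(\cdot)$ terms are bounded by deterministic sequences, uniformly over groups and over choices of minimizers. Constants $c,C>0$ do not depend on the dimensions or the signal.

**Lemma 2.1.** *Fix $\epsilon>0$. W.h.p. $\|A\|\le C$, and for all $J,h,v$,*
$$\|h\|\le C\|A_Jh\|\ \text{ if } |J|\le(\delta-\epsilon)g,\qquad \|v\|\le C\|A_J^Tv\|\ \text{ if } |J|\ge(\delta+\epsilon)g .$$

*Proof.* By (T2), each of the $2^g$ sets fails with probability at most $2e^{-cN}$, and $g=o(N)$. ∎

The *profile* of $h\in\mathbb R^N$ is the pair $(\xi,\eta)$ with $\xi_i=-\langle h_i,e_i\rangle$ and $\eta_i=\|h_i+\xi_ie_i\|$. Thus
$$\|h\|=\|(\xi,\eta)\|,\qquad \|\bar x_i+h_i\|^2=(a_i-\xi_i)^2+\eta_i^2 .$$

**Lemma 2.2.** *Let $\varepsilon_n=n^{-1/4}$. For large $n$ and $g$, the following hold with probability at least $1-e^{-g}$.*

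*(i) The profile of every $h\in\ker A$ satisfies $\sum\eta_i\ge(\sqrt m-\varepsilon_n\sqrt g)\|h\|$.*

*(ii) If $\eta\ge0$ and $\sum\eta_i\ge(\sqrt m+\varepsilon_n\sqrt g)\|(\xi,\eta)\|$, then some $h\in\ker A$ has profile $(\xi,\eta')$ with $\eta'\le\eta$.*

*Proof.* Let $\Gamma=\sqrt MA$.

(i) Let $X$ be the set of unit vectors with $\sum\eta_i\le\sqrt m-\varepsilon_n\sqrt g$. Let $z$ be standard Gaussian, and let $z_i^\perp$ be the part of $z_i$ orthogonal to $e_i$. For $h\in X$,
$$\langle z,h\rangle\le\sqrt n\sum\eta_i+\Big(\sum_i\big[\langle z_i,e_i\rangle^2+(\|z_i^\perp\|-\sqrt n)_+^2\big]\Big)^{1/2}.$$
So the Gaussian width of $X$ is at most $\sqrt M-\varepsilon_n\sqrt N+\sqrt{2g}$. By (T1) and (T2), $X$ meets $\ker A$ with probability at most $e^{-g\sqrt n/8}$.

(ii) We may assume $\|(\xi,\eta)\|=1$. The set $X$ of vectors with this profile has width at least $\sqrt n\sum\eta_i-2\sqrt g$. Hence, except with probability $e^{-g\sqrt n/8}$,
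$$\min_{\|v\|=1}\max_{h\in X}\langle v,\Gamma h\rangle-\sqrt n\sum\eta_i\ \ge\ -\sqrt M-2\sqrt g-\tfrac12\varepsilon_n\sqrt N .$$
When $\|\Gamma\|\le3\sqrt N$, the left side is $4\sqrt N$-Lipschitz in $(\xi,\eta)$. Take a union bound over an $n^{-1/2}$-net of size $(3\sqrt n)^{2g}$. The left side is then at least $-\sqrt M-\varepsilon_n\sqrt N$ for all unit profiles. Under the hypothesis of (ii), the min–max is therefore nonnegative. By separation, $\operatorname{conv}X$ meets $\ker A$. ∎

## 3. Motivation and the threshold

### 3.1 Algorithm

We study the noiseless form of InISSAPL. Corollary 5.2 returns to (1.1).

> **Support shrinking.** Start from the all-ones vector $x^{(0)}$. For $l\ge1$, let $x^{(l)}$ minimize
> $$\sum_{i:\,x_i^{(l-1)}\ne0}\|x_i^{(l-1)}\|^{-\kappa}\|x_i\|$$
> subject to $Ax=A\bar x$, and to $x_i=0$ whenever $x_i^{(l-1)}=0$.

A *run* is any sequence obtained in this way. The first step is group basis pursuit. By concavity, $\sum_i\|x_i^{(l)}\|^q$ is nonincreasing for $l\ge1$.

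Step $l$ is *unfinished* if $\|x^{(l)}-\bar x\|>e^{-N}a_{\min}$, and *finished* otherwise.

**Lemma 3.1.** *W.h.p., if $\|x^{(l)}-\bar x\|\le2e^{-N}a_{\min}$, then all later iterates equal $\bar x$.*

*Proof.* Let $S_0$ be the support of $\bar x$ and $W=(a_{\min}/2)^{-\kappa}$. The weights $\omega_i=\|x^{(l)}_i\|^{-\kappa}$ are at most $W$ on $S_0$ and at least $W(e^N/4)^\kappa$ elsewhere. Lemma 2.1 gives
$$\sum_{i\in S_0}\|h_i\|\le C\sqrt g\Big(\|Ah\|+\sum_{i\notin S_0}\|h_i\|\Big).$$
So, for every $h$ vanishing on the deleted groups,
$$\sum_i\omega_i\big(\|\bar x_i+h_i\|-\|\bar x_i\|\big)\ge W\big(\|h\|-C\sqrt g\,\|Ah\|\big).\tag{3.1}$$
Taking $Ah=0$ shows that $x^{(l+1)}=\bar x$, and the argument repeats. ∎

### 3.2 A motivating proposition

Consider weights $\gamma\in(0,1]^g$ with $\gamma_i=1-o(1)$ uniformly for $i\notin S$. They may depend on $A$. Put
$$\lambda=\Big(\frac{1-\delta}{\operatorname{Av}\gamma^2}\Big)^{1/2},\qquad t=1-\lambda,\qquad\mu=\lambda\gamma,$$
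$$V(\theta)=\operatorname{Av}\big[\mu\sqrt{a^2+\theta^2}\big]-(1-\delta)\theta .$$
Then $\operatorname{Av}\mu^2=1-\delta$. Also $\sqrt{1-\delta}\le\lambda\le\lambda_*+o(1)$, where $\lambda_*=\sqrt{(1-\delta)/(1-\sigma)}<1$.

**Proposition 3.2.** *Assume the conclusions of Lemma 2.2. Let $x$ minimize $\sum\gamma_i\|x_i\|$ subject to $Ax=A\bar x$, and put $b_i=\|x_i\|$. Uniformly in $\theta>0$,*
$$\operatorname{Av}[\mu b]\le V(\theta)+o(\theta).\tag{3.2}$$
*If $h=x-\bar x\neq0$, put $\tau=\|h\|/\sqrt m$ and $\rho_i=\sqrt{1+a_i^2/\tau^2}$. Then*
$$\operatorname{Av}(b/\tau-\rho+\mu)^2=o(1),\tag{3.3}$$
$$\operatorname{Av}[\gamma/\rho]=\lambda\operatorname{Av}\gamma^2+o(1),\tag{3.4}$$
$$\|h_J\|=o(\tau\sqrt g)\quad\text{whenever }|J|=o(g).\tag{3.5}$$

*Proof.* Let $m'=(\sqrt m+\varepsilon_n\sqrt g)^2$. Rescale $\mu$ by a factor $1+o(1)$ to obtain $\tilde\mu\le1$ with $\sum\tilde\mu_i^2=g-m'$. Set
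$$\zeta_i=\frac{\theta\tilde\mu_i}{\sqrt{a_i^2+\theta^2}},\qquad \xi_i=\zeta_ia_i,\qquad\eta_i=(1-\zeta_i)\theta .$$
Then $\sum[\xi_i^2+(\theta-\eta_i)^2]=\theta^2(g-m')$. Expanding gives
$$2\theta\sum\eta_i=\|(\xi,\eta)\|^2+m'\theta^2\ge2\theta\sqrt{m'}\,\|(\xi,\eta)\| .$$
By Lemma 2.2(ii), there is a feasible point whose group norms are at most $\sqrt{a_i^2+\theta^2}-\theta\tilde\mu_i$. This proves (3.2).

Now let $(\xi,\eta)$ be the profile of $h$, and put
$$d_i=\tau^{-1}\sqrt{\xi_i^2+(\tau-\eta_i)^2},\qquad f_i=\rho_i-b_i/\tau .$$
The triangle inequality in the plane gives $|f_i|\le d_i$. Lemma 2.2(i) gives $\operatorname{Av}d^2\le1-\delta+o(1)$. Taking $\theta=\tau$ in (3.2) gives $\operatorname{Av}[\mu f]\ge1-\delta-o(1)$. Therefore
$$\operatorname{Av}(f-\mu)^2=o(1),\qquad \operatorname{Av}(d-\mu)^2=o(1).$$
The first relation is (3.3). The second gives (3.5), since $\|h_i\|\le\tau(1+d_i)$.

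By (3.2) and (3.3), $V(\tau)\le V(\theta)+o(\tau+\theta)$. Also $0\le V''(\theta)\le1/\theta$. Taking $\theta=(1\pm\epsilon)\tau$, with $\epsilon\to0$ slowly, gives
$$V'(\tau)=\operatorname{Av}[\mu/\rho]-(1-\delta)=o(1).$$
This is (3.4). ∎

### 3.3 The threshold

Suppose that the signal is flat and that $\gamma_i=\sqrt u$ on $S$. Put
$$R=\frac{1-\sigma}{\sigma},\qquad\lambda=\sqrt{\frac{1-\delta}{1-\sigma+\sigma u}},\qquad t=1-\lambda,\qquad Z=\lambda u-Rt .$$
Without error terms, (3.4) says that $\rho=\sqrt u/Z$ on $S$. By (3.3), the next value of $u$ should then be
$$T(u)=\Big(\frac{t}{\rho-\lambda\sqrt u}\Big)^{2\kappa}=\Big(\frac{tZ}{\sqrt u\,(1-\lambda Z)}\Big)^{2\kappa}\qquad(Z>0).\tag{3.6}$$

We have $T(u)<1$, since $\rho>1$. The map $T$ is also increasing. Indeed, $Z=\lambda(R+u)-R$ and $\lambda^2(R+u)$ is constant. Hence $t$ and $\lambda Z$ increase, and $Z'=\lambda/2$. Since $Z<\lambda u$, the ratio $Z/\sqrt u$ increases too.

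Define
$$\nu=\frac{2-q}{2(1-q)},\qquad \psi_\lambda(u)=\frac{u^\nu}{1-\lambda+\lambda u^\nu}.$$
The conditions $Z>0$ and $T(u)\ge u$ together are equivalent to
$$\psi_\lambda(u)\le Z .\tag{3.7}$$

**Definition.** A pair $0<\sigma<\delta<1$ is *trapped* if (3.7) holds for some $u\in(0,1)$. The threshold is
$$\delta_q(\sigma)=\sup\Big(\{\sigma\}\cup\{\delta:(\sigma',\delta)\text{ is trapped for some }\sigma'\le\sigma\}\Big).$$

**Proposition 3.3.**

*(i) If $q\le2/3$ and $\sigma\le4/5$, then $\delta_q(\sigma)=\sigma$.*

*(ii) If $q>2/3$, or if $q=2/3$ and $\sigma>4/5$, then $\delta_q(\sigma)>\sigma$.*

*(iii) $\delta_q(\sigma)<2\sigma-\sigma^2$. It is nondecreasing in $q$ and tends to $2\sigma-\sigma^2$ as $q\to1$.*

*(iv) If $(\sigma,\delta')$ is trapped and $\sigma<\delta<\delta'$, then $(\sigma,\delta)$ is trapped.*

*Proof.* (i) Here $\nu\le2$, so (3.7) implies
$$t(R+u)=u-Z\le u-\frac{u^2}{t+\lambda u^2}=\frac{u(1-u)(t-\lambda u)}{t+\lambda u^2}\le\frac t{4\lambda}.$$
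Thus $R+Z=\lambda(R+u)\le1/4$. This contradicts $Z>0$ and $R\ge1/4$. The same argument applies to every $\sigma'\le\sigma$.

(ii) Evaluate the formulas at $\delta=\sigma$. As $u\to0$, we have $t\sim u/(2R)$, $Z\sim u/2$ and $\psi_\lambda(u)\sim2Ru^{\nu-1}$. So (3.7) holds strictly for small $u$ if $\nu>2$, or if $\nu=2$ and $R<1/4$. It persists for slightly larger $\delta$.

(iii) If $(\sigma',\delta)$ is trapped, then $Z\ge u^\nu$, and
$$1-\delta=\frac{(1-\sigma'+\sigma'Z)^2}{1-\sigma'+\sigma'u}\ge\frac{(1-\sigma'+\sigma'u^\nu)^2}{1-\sigma'+\sigma'u}.$$
The last expression is continuous and exceeds $(1-\sigma)^2$ on the compact set $[0,\sigma]\times[0,1]$. This gives the strict bound. Monotonicity holds because $\psi_\lambda$ decreases with $\nu$. If $\sigma<\delta<2\sigma-\sigma^2$, then $Z(1)>0$, so $Z(u)>0$ for some $u<1$. Then (3.7) holds for large $\nu$.

(iv) Fix $u$ and write (3.7) as $u^\nu\le tZ+\lambda Zu^\nu$, where $Z=u-t(R+u)$. Decreasing $\delta$ decreases $t$ and increases $\lambda Z$. For $\delta>\sigma$ we have $\lambda^2<R/(R+u)$, hence $t>u/(2(R+u))$. In that range $tZ$ also increases as $t$ decreases. ∎

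The next lemma shows that flat signals are the worst case.

**Lemma 3.4.** *Let $\delta>\delta_q(\sigma)$. There is $c_*>0$ with the following property. If $U\in[0,1]$ is a random variable with $\mathbb P(U=1)\ge1-\sigma$, and $\lambda=\sqrt{(1-\delta)/\mathbb EU}$, then*
$$\mathbb E\psi_\lambda(U)\ge\lambda\,\mathbb EU+c_* .$$

*Proof.* These laws form a weakly compact set, so it suffices to exclude $\mathbb E\psi_\lambda(U)\le\lambda\mathbb EU$.

The sign of $\psi_\lambda''$ is that of $(\nu-1)t-(\nu+1)\lambda u^\nu$. So $\psi_\lambda$ is convex on some interval $[0,u_0]$ and concave on $[u_0,1]$. Move the mass in $(u_0,1)$ to the two endpoints, keeping its mean. Then move all mass in $[0,1)$ to its mean $u$. These operations preserve $\mathbb EU$ and do not increase $\mathbb E\psi_\lambda(U)$.

The resulting law has mass $\sigma'\le\sigma$ at $u$ and the rest at $1$. If it is carried by $\{0,1\}$, then $\mathbb E\psi_\lambda(U)=\mathbb EU>\lambda\mathbb EU$. Otherwise the inequality to be excluded is exactly (3.7) for $(\sigma',\delta)$, which is not trapped. ∎

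## 4. Lower bound theory

Proposition 3.2 allows $o(g)$ exceptional groups, and the algorithm could delete them. We now show that it does not.

Let $c_0=(1-\lambda_*)/3$, and let $B$ be obtained from $A$ by omitting $o(g)$ groups. A *state* for $B$ is a triple $(X,v,\omega)$ with two properties.

**(S1)** For every group of $B$, we have $B_j^Tv\in\omega_j\,\partial\|X_j\|$ and $0<\omega_j\le c_0^{-\kappa}$. For $j\notin S$, we have $\omega_j\ge1$.

**(S2)** Apart from $o(g)$ exceptional groups, $\|X_j\|\ge c_0$, and also $\|X_j\|\le1$ if $j\notin S$.

Put $w_j=\|X_j\|/\omega_j$, so that $X_j=w_jB_j^Tv$. Lemma 2.1 gives $\|v\|\le C\sqrt g$. We write $\Delta$ for the difference between two states.

**Lemma 4.1 (Stability).** *W.h.p. the following hold.*

*(i) For every such $B$, any two states satisfy*
$$\|\Delta v\|^2\le C\big(\|B\Delta X\|^2+\|\Delta\omega\|^2+\|\Delta\omega\|\|\Delta X\|\big).\tag{4.1}$$

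*(ii) Let $B=A_{-i}$, and take any set of states whose vectors $v$ have diameter $o(\sqrt g)$. There is an orthogonal projection $\Pi$ of rank at most $C$ such that any two of these states satisfy*
$$\|\Delta X\|\le C\big(\|\Pi\Delta X\|+\|B\Delta X\|+\|\Delta\omega\|\big).\tag{4.2}$$

*Proof.* (i) Write $z_j=B_j^Tv=\omega_js_j$ and $X_j=b_js_j$, with $b_j=\|X_j\|$ and $\|s_j\|\le1$. Primes denote the second state. Then
$$\langle\Delta X_j,\Delta z_j\rangle=\Delta b_j\,\Delta\omega_j+(b_j\omega_j'+b_j'\omega_j)(1-\langle s_j,s_j'\rangle).$$
Since $1-\langle s_j,s_j'\rangle\ge\frac12\|\Delta s_j\|^2$, summing gives
$$\sum_jb_j\omega_j'\|\Delta s_j\|^2\le2\|B\Delta X\|\|\Delta v\|+2\|\Delta X\|\|\Delta\omega\| .$$
On the $g-o(g)$ groups with $b_j\ge c_0$,
$$\|\Delta z_j\|^2\le2(\Delta\omega_j)^2+Cb_j\omega_j'\|\Delta s_j\|^2 .$$
By Lemma 2.1, the sum of $\|\Delta z_j\|^2$ over these groups is at least $c\|\Delta v\|^2$. Young's inequality gives (4.1).

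(ii) Put $\epsilon_0=(\delta-\sigma)/4$ and $d=\lceil2/\epsilon_0\rceil$. Let $\epsilon$ be a small constant. Until it is fixed, the constants $C$ do not depend on it.

Take an $\epsilon^2\sqrt g$-net of the ball $\|v\|\le C\sqrt g$, consisting of at most $(C/\epsilon^2)^M$ nonzero points. For a net point $v_0$, let $\mathcal K(v_0)$ be the cone of vectors $k$ such that
$$\operatorname{dist}(k_j,\mathbb RB_j^Tv_0)\le\epsilon\|k_j\|$$
for all but at most $\epsilon_0g/d$ groups $j\notin S$.

We claim that w.h.p. no such cone contains unit vectors $k^1,\dots,k^d$ with $\|Bk^a\|\le\epsilon$, each at distance at least $1/2$ from the span of its predecessors.

Suppose that such vectors exist. For some $F\supset S$ with $|F|\le(\sigma+\epsilon_0)g$, they all lie within $\epsilon$ of the unit ball of
$$E=\{k:\ k_j\in\mathbb RB_j^Tv_0\text{ for all }j\notin F\}.$$
This space has dimension at most $|F|n+g\le M-1-2\epsilon_0N$. Condition on $B^Tv_0$ and fix an $\epsilon$-net of its unit ball. Replacing the $k^a$ by net points gives $d$ vectors with Gram determinant at least $4^{-d}/2$, whose images under $B$ have norm at most $C\epsilon$.

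The projection of the columns of $B$ onto $v_0^\perp$ is independent of $B^Tv_0$. Bounding its Gaussian density shows that a fixed tuple has such images with probability at most $(C\epsilon)^{(M-1)d}$. The union bound over $i,F,v_0$ and the tuples is at most
$$g\,2^g(C/\epsilon^2)^M(3/\epsilon)^{d(M-1-2\epsilon_0N)}(C\epsilon)^{(M-1)d}\le C^N\epsilon^{2N}.$$
This proves the claim for small $\epsilon$.

Choose a maximal sequence of such unit vectors in $\mathcal K(v_0)$, and let $\Pi$ project onto its span. Then $\operatorname{rank}\Pi<d$, and maximality gives
$$\|k\|\le\epsilon^{-1}\|Bk\|+2\|\Pi k\|\qquad(k\in\mathcal K(v_0)).\tag{4.3}$$

For the given set of states, choose $v_0$ within $2\epsilon^2\sqrt g$ of all their vectors $v$. For any two states,
$$\Delta X_j=(\Delta w_j)z_j+w_j'\Delta z_j .$$
If $j\notin S$ is exceptional for neither state, then $w_j'\le1$ and $\|z_j\|\ge1$. Remove the last term on these groups and call the resulting vector $k$. Then $\|\Delta X-k\|\le C\|\Delta v\|$.

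Moreover, $\|z_j-B_j^Tv_0\|\le\epsilon$ for all but $C\epsilon^2g$ groups. So $k\in\mathcal K(v_0)$ if $\epsilon$ is small enough. Fix such an $\epsilon$. Now (4.3), (4.1) and Young's inequality give (4.2). ∎

Fix $i$ and put $B=A_{-i}$. Also fix an integer $l$, scales $\hat\tau_1,\dots,\hat\tau_l>0$, and a number $\varrho$ with $1\le\varrho=o(\sqrt g)$. A *chain* is a sequence of states $(X^k,v^k,\omega^k)_{k\le l}$ for $B$ such that
$$\omega^1_j=1,\qquad \omega_j^k=\|X_j^{k-1}\|^{-\kappa}\quad(k\ge2),$$
$$\|X^k-\bar x_{-i}/\hat\tau_k\|\le\sqrt g,\qquad\|B(X^k-\bar x_{-i}/\hat\tau_k)\|\le\varrho .$$
This definition does not involve $A_i$. In the rest of this section, constants may depend on $l$.

**Lemma 4.2.** *Suppose that $B$ satisfies the conclusions of Lemmas 2.1 and 4.1. The chains can be split into at most $g^C$ classes such that, within each class, every $X^k$ and every $v^k$ ranges over a set of diameter at most $C\varrho$.*

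*Proof.* We refine the classes successively for $k=1,\dots,l$. Within a class from stage $k-1$ we have $\|\Delta\omega^k\|\le C\varrho$, because (S1) gives $\|X_j^{k-1}\|\ge c_0$ for every $j$. For $k=1$ we have $\Delta\omega^1=0$.

By (4.1), $\|\Delta v^k\|^2\le C\varrho\sqrt g=o(g)$. So Lemma 4.1(ii) supplies one projection $\Pi$ for the whole class. Split the class according to the unit cube of the range of $\Pi$ that contains $\Pi X^k$. There are at most $g^C$ parts. Within each part, (4.2) bounds $\Delta X^k$, and then (4.1) bounds $\Delta v^k$. ∎

As long as no group has been deleted, step $l$ of a run uses the normalized weights
$$\gamma_{l,i}=\Big(\min_j\|x_j^{(l-1)}\|\Big/\|x_i^{(l-1)}\|\Big)^\kappa .$$
A subscript $l$ denotes the corresponding quantities of Proposition 3.2.

**Proposition 4.3 (Lower bound).** *Let the groups be long, let $\bar x$ be $\sigma$-admissible, and fix $l$. W.h.p., every run whose steps $1,\dots,l$ are unfinished satisfies $\max_i\|x_i^{(l)}-\bar x_i\|\le C\tau_l$ and*
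$$\min_i\|x_i^{(l)}\|=(t_l+o(1))\tau_l,\qquad\max_{i\notin S}\|x_i^{(l)}\|=(t_l+o(1))\tau_l .\tag{4.4}$$
*In particular, no group has been deleted, and Proposition 3.2 applies to step $l+1$.*

*Proof.* We use induction on $l$. Since $\gamma_1\equiv1$, the induction hypothesis lets us apply Proposition 3.2 to all steps $k\le l$.

*Step 1: the run gives a chain.* Let $\hat\tau_k\in[\tau_k,2\tau_k)$ be a power of two. Optimality and (3.3) give $c\tau_k\le\operatorname{Av}[\mu_kb_k]\le a_{\max}$. Also $\tau_k>e^{-N}a_{\min}/\sqrt m$. So $\hat\tau_k$ has only $O(N)$ possible values.

Put $X^k=x^{(k)}/\hat\tau_k$ and $H^k=X^k-\bar x/\hat\tau_k$. Define $\omega^k$ as for a chain, and let $v^k$ be a Lagrange multiplier for these weights. The induction hypothesis gives (S1), and (3.3) gives (S2).

Fix $i$. Since $A_{-i}H^k_{-i}=-A_iH_i^k$, omitting group $i$ gives a chain. For $\varrho$ we take the least power of two exceeding $C(1+\max_{k\le l}\|H_i^k\|)$. By (3.5), $\varrho=o(\sqrt g)$.

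*Step 2: estimates for all chains.* Condition on $B=A_{-i}$ satisfying the hypothesis of Lemma 4.2. For the last state $(X,v,\omega)$ of a chain, put
$$\Sigma_w=\sum_{j\ne i}w_jB_jB_j^T,\qquad G_w=\Sigma_w^{-1},\qquad\hat v_w=G_wB\bar x_{-i}/\hat\tau_l .$$
By (S2) and Lemma 2.1, $\Sigma_w\succeq cI$. The groups in $S$ and the exceptional groups contribute rank at most $(\sigma+o(1))N$ to $\Sigma_w$. The other groups contribute a matrix of bounded norm. Hence
$$c\le\chi_w:=\operatorname{tr}G_w/M\le C .$$
Since $\Sigma_wv=BX$,
$$v-\hat v_w=G_wB(X-\bar x_{-i}/\hat\tau_l).\tag{4.5}$$
Thus the vectors $\hat v_w$ of one class have diameter at most $C\varrho$. Choose one of them, $\bar v$, as the representative of the class.

The entries of $G_w$ and $\hat v_w$ are bounded by $N$. Each is a polynomial in $w$ of degree at most $M$, divided by $\det\Sigma_w>0$. Their roundings to multiples of $N^{-2}$ are determined by the signs of $N^C$ polynomials of degree at most $M$ in $g-1$ variables. By (T4), the family of pairs $(G_w,\hat v_w)$ has an $N^{-1}$-net of size $N^{Cg}=e^{o(M)}$.

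The block $A_i$ is independent of this net, and $n=o(M)$. Apply (T3) to its matrices and (T1) to the differences of its vectors. Uniformly over the family,
$$\|A_i^TG_wA_i-\chi_wI\|=o(1),\qquad\|A_i^T(\hat v_w-\hat v_{w'})\|=o(1+\|\hat v_w-\hat v_{w'}\|).\tag{4.6}$$
There are only $N^C=e^{o(n)}$ choices of $i$, the scales, $\varrho$ and the class. So w.h.p. (4.6) holds for all choices, and by (T1) all representatives satisfy
$$\|A_i^T\bar v\|=\|\bar v\|/\sqrt m+o(1),\qquad\langle e_i,A_i^T\bar v\rangle=o(1).\tag{4.7}$$

*Step 3: the omitted group.* For the actual run, (4.5) reads $v=\hat v_w-G_wA_iH_i$. By (4.6),
$$A_i^Tv+\chi_wH_i=A_i^T\bar v+o(\varrho).\tag{4.8}$$
Both $A_i^Tv$ and $A_i^T\bar v$ are bounded. The induction hypothesis gives $\varrho\le C(1+\|H_i\|)$. So (4.8) implies $\|H_i\|\le C$, and its error term is $o(1)$.

Let $\chi=M^{-1}\operatorname{tr}(\sum_jw_jA_jA_j^T)^{-1}$, where the sum now includes $i$. The two inverses differ by a matrix of rank at most $n$ and bounded norm, so $\chi_w=\chi+o(1)$. Put $\theta=\|v\|/(\chi\sqrt m)$. Neither $\chi$ nor $\theta$ depends on $i$. By (4.7) and (4.8),
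$$\|X_i+\chi^{-1}A_i^Tv\|=\sqrt{a_i^2/\hat\tau_l^2+\theta^2}+o(1).$$
Since $A_i^Tv\in\omega_i\partial\|X_i\|$, we obtain, for every $i$,
$$\|X_i\|=\Big(\sqrt{a_i^2/\hat\tau_l^2+\theta^2}-\omega_i/\chi\Big)_++o(1).$$
For $j\notin S$ we have $a_j=0$ and $\omega_j=\max_i\omega_i-o(1)$. Hence $\|X_j\|=\min_i\|X_i\|+o(1)$ for all $j\notin S$. Finally, (3.3) identifies this common value as $t_l\tau_l/\hat\tau_l+o(1)$. ∎

## 5. Convergence analysis

**Theorem 5.1.** *Let $\delta>\delta_q(\sigma)$ and let the groups be long. There is $L=L(q,\sigma,\delta)$ such that, for each $\sigma$-admissible signal, w.h.p. every run satisfies $x^{(l)}=\bar x$ for all $l>L$. For $q\le2/3$ and $\sigma\le4/5$, this holds whenever $\delta>\sigma$.*

*Proof.* Fix $L$ and suppose that steps $1,\dots,L$ are unfinished. We bound $L$ in terms of $q,\sigma,\delta$. The theorem then follows from Lemma 3.1 and Proposition 3.3(i). Below, only the $o(1)$ terms depend on $L$.

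Define
$$\tilde b_l=\tau_l(\rho_l-\mu_l),\qquad\tilde\gamma_{l+1}=(t_l\tau_l/\tilde b_l)^\kappa,\qquad\Phi_l=\operatorname{Av}[\tilde b_l^{\,q}-a^q].$$
We have $|\tilde b_l-a|\le\tau_l$ and $\tilde b_l\ge t_l\tau_l\rho_l$. Together with (3.3) and (4.4), this gives
$$|\Phi_l|\le\tau_l^q,\qquad\tilde\gamma_{l+1}\le\rho_l^{-\kappa},\qquad\operatorname{Av}|\gamma_{l+1}-\tilde\gamma_{l+1}|=o(1).\tag{5.1}$$

*Step 1: each step involves a fixed fraction of the amplitudes.* Put $c_1=(1-\lambda_*)(1-\sigma)/3$ and $K=c_1^{-1/\kappa}$. For $2\le l\le L$, (3.4) gives
$$\operatorname{Av}[\gamma_l(\gamma_l-1/\rho_l)]=t_l\operatorname{Av}\gamma_l^2+o(1)\ge3c_1-o(1).$$
Each term on the left is at most $\min(\gamma_{l,i},1-1/\rho_{l,i})\le1$. If $a_i<\tau_l/K$, it is at most $c_1$. If $a_i>K\tau_{l-1}$, it is at most $c_1$ up to an error of mean $o(1)$, by (5.1). So at least $c_1g$ groups satisfy
$$\tau_l/K\le a_i\le K\tau_{l-1}.\tag{5.2}$$
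In particular, $\tau_l\le K^2\tau_{l-1}$.

*Step 2: the weights keep moving.* Let $l<L$. We drop the subscript $l$ and write $+$ for $l+1$. By definition,
$$\frac\gamma\rho=\frac{\gamma\tilde\gamma_+^{1/\kappa}}{t+\lambda\gamma\tilde\gamma_+^{1/\kappa}}.$$
This is $1/(\kappa t)$-Lipschitz in $\tilde\gamma_+$, and it equals $\psi_\lambda(\gamma^2)$ when $\tilde\gamma_+=\gamma$. Apply Lemma 3.4 to the empirical law of $\gamma^2$, after changing $\gamma$ to $1$ off $S$. With (3.4) and (5.1), this yields $\operatorname{Av}|\gamma-\gamma_+|\ge c$.

Next, $\lambda|\gamma-\gamma_+|\le|\mu-\mu_+|+|\lambda-\lambda_+|$. The groups off $S$ give
$$(1-\sigma)|\lambda-\lambda_+|\le\operatorname{Av}|\mu-\mu_+|+o(1).$$
Therefore
$$\operatorname{Av}(\mu-\mu_+)^2\ge c .\tag{5.3}$$

*Step 3: sufficient decrease at the current scale.* Since $\operatorname{Av}\mu^2=\operatorname{Av}\mu_+^2=1-\delta$,
$$\operatorname{Av}[\mu_+(\tilde b-\tilde b_+)]=V_+(\tau)-V_+(\tau_+)+\frac\tau2\operatorname{Av}(\mu-\mu_+)^2 .$$
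The function $V_+$ is convex, $V_+'(\tau_+)=o(1)$ and $\tau_+\le K^2\tau$. So $V_+(\tau)-V_+(\tau_+)\ge-o(\tau)$. Concavity of the $q$th power, (5.1) and $|\tilde b-\tilde b_+|\le(1+K^2)\tau$ now give
$$\Phi-\Phi_+\ge\frac q{(t\tau)^\kappa}\operatorname{Av}[\tilde\gamma_+(\tilde b-\tilde b_+)]\ge\frac{q\,\tau^q}{2t^\kappa\lambda_+}\big(\operatorname{Av}(\mu-\mu_+)^2-o(1)\big).\tag{5.4}$$
By (5.3), $\Phi_l-\Phi_{l+1}\ge c_2\tau_l^q$ for some $c_2=c_2(q,\sigma,\delta)>0$.

*Step 4: counting.* Fix a group $i$, and let $l_1<\dots<l_k$ be the steps at which it satisfies (5.2). If $k\ge1$, then $a_i>0$ and
$$c_2(k-1)\Big(\frac{a_i}K\Big)^q\le c_2\sum_{l=l_1}^{l_k-1}\tau_l^q\le\Phi_{l_1}-\Phi_{l_k}\le\tau_{l_1}^q+\tau_{l_k}^q\le2(Ka_i)^q .$$
Thus $k\le1+2K^{2q}/c_2$. Averaging over $i$ and using Step 1 gives
$$c_1(L-1)\le1+2K^{2q}/c_2 .$$
For any larger $L$, one of the first $L$ steps is finished. ∎

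The theorem has a qualitative consequence for (1.1). Let $y=A\bar x+\mathbf n$. With $p=2$ and exact inner solves, a step of InISSAPL minimizes
$$q\sum_i\|x_i^{(l-1)}\|^{-\kappa}\|x_i\|+F_r(x)+\frac\beta2\|x-x^{(l-1)}\|^2$$
over the surviving groups. The proximal term is omitted in the first step.

**Corollary 5.2.** *Fix $1\le r\le\infty$ and an instance $(A,\bar x)$ in the high-probability event of the preceding proof. Start InISSAPL from the all-ones vector. If $\alpha$, $\beta$ and $F_r(\bar x)$ tend to zero, then $\sup_{l>L}\|x^{(l)}-\bar x\|\to0$.*

*Proof.* Take any such sequence of parameters. Note that $\mathbf n\to0$.

Suppose that $x^{(l-1)}$ converges to a vector without zero groups. Comparison with $\bar x$ shows that $x^{(l)}$ is bounded and that $Ax^{(l)}\to A\bar x$. Comparison with the other solutions of $Ax=A\bar x$ shows that its limit points solve the noiseless step.

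Unfinished noiseless iterates have no zero groups. So, along a subsequence, the iterates converge to a noiseless run up to its first finished step $l_0\le L$. Eventually $\|x^{(l_0)}-\bar x\|\le\epsilon_1:=2e^{-N}a_{\min}$.

Whenever an iterate is within $\epsilon_1$ of $\bar x$, (3.1) shows that the next error $h$ satisfies
$$qW\|h\|\le F_r(\bar x)+\frac\beta2\epsilon_1^2+\sup_{h'}\big[CW\sqrt g\,\|Ah'\|-F_r(\bar x+h')\big].$$
The right side tends to zero and does not depend on $l$. Induction completes the proof. ∎

## 6. Sharpness

### 6.1 The role of $q$

For the scalar recursion (3.6), put
$$\tau(u)=\frac Z{\sqrt{u-Z^2}}\ge Z,\qquad\Phi(u)=(1-\sigma)(t\tau)^q+\sigma\Big[\big(\sqrt{1+\tau^2}-\lambda\tau\sqrt u\big)^q-1\Big].$$
Let $u_1=1$ and $u_{k+1}=T(u_k)$.

**Lemma 6.1.** *Let the groups be long and let $\bar x$ be $\sigma$-flat. Fix $l$ such that $Z(u_k)>0$ for all $k\le l$. W.h.p. every run satisfies, for $k\le l$,*
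$$\tau_k=\tau(u_k)+o(1),\qquad\operatorname{Av}[b_k^q-a^q]=\Phi(u_k)+o(1).$$

*Proof.* Suppose that Proposition 3.2 applies to step $k$, and that $\gamma_k-\sqrt{u_k}$ tends to zero in mean absolute value on $S$. This is true for $k=1$.

If $x^{(k)}=\bar x$, then (3.2) gives $1-\delta\le\lambda(1-\sigma)+\theta+o(1)$ for each fixed $\theta>0$. This contradicts $1-\delta=\lambda(1-\sigma+\sigma Z)$. So $x^{(k)}\ne\bar x$, and (3.4) and (3.3) give the two assertions.

In particular, the step is unfinished. Proposition 4.3 and (3.3) then give the hypothesis for $k+1$. ∎

We also use the elementary bound
$$\big|\operatorname{Av}[\|x_i\|^q-a_i^q]\big|\le\big(\|x-\bar x\|^2/g\big)^{q/2}.\tag{6.1}$$

**Theorem 6.2.** *Let the groups be long.*

*(i) Suppose that $\sigma<\delta<\delta_q(\sigma)$. There are $\sigma'\le\sigma$ and $c>0$ such that, for each $\sigma'$-flat signal and each fixed $l\ge1$, w.h.p. $\|x^{(l)}-\bar x\|\ge c\|\bar x\|$.*

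*(ii) Suppose that $q>2/3$. There is $\delta_1>\sigma$ such that, for $\sigma<\delta<\delta_1$ and each $\sigma$-flat signal, w.h.p. $\inf_{l\ge1}\|x^{(l)}-\bar x\|\ge c\|\bar x\|$.*

*Proof.* (i) By Proposition 3.3(iv), some pair $(\sigma',\delta)$ is trapped, say with $T(u)\ge u$. Since $T$ and $Z$ are increasing, $u_k\ge u$ and $Z(u_k)\ge Z(u)>0$ for all $k$. Apply Lemma 6.1 with $\sigma'$ in place of $\sigma$.

(ii) First consider the scalar recursion at $\delta=\sigma$. Then $Z=Rt/\lambda>0$ and $u=Rt(2-t)/(1-t)^2$. The difference $u-T(u)$ has the sign of $\Theta(t)-1$, where
$$\Theta(t)=\frac{u^\nu(1-\lambda Z)}{tZ}=R^{\nu-1}t^{\nu-2}(2-t)^\nu(1-Rt)(1-t)^{1-2\nu}.$$
Since $\nu>2$, we have $\Theta\to0$ as $t\to0$. At $u=1$ we have $\Theta>1$. Moreover,
$$(\log\Theta)'=\frac{\nu-2}t-\frac\nu{2-t}-\frac R{1-Rt}+\frac{2\nu-1}{1-t}.$$
For $R\le1$ this is positive. For $R>1$ it runs from $+\infty$ to $-\infty$ on $(0,1/R)$. Its numerator has degree at most two, so it changes sign exactly once there.

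In both cases $\Theta$ equals $1$ exactly once for $u\in(0,1]$. Hence the increasing map $T$ has a unique fixed point $u_*$, which attracts every orbit.

As $u\to0$, we have $t\sim u/(2R)$ and $\tau\sim\sqrt u/2$. Therefore
$$\Phi(u)=O(u^{3q/2})-\Big(\frac{3q\sigma}8+o(1)\Big)u .$$
This is negative for small $u$, because $q>2/3$. The computation (5.4) has no error terms for the scalar recursion, and it gives $\Phi(T(u))\le\Phi(u)$. Following the orbit of a small $u$ shows that $\Phi(u_*)<0$. So the orbit starting from $1$ has $\Phi(u_l)<0$ for some finite $l$.

By continuity, the inequalities $\Phi(u_l)<0$ and $Z(u_k)>0$ for $k\le l$ persist when $\delta$ is slightly above $\sigma$. Lemma 6.1 bounds the first $l$ errors from below. It also shows that the objective at $x^{(l)}$ is smaller than at $\bar x$ by at least $cg$. The objective never increases, so (6.1) bounds all later errors from below. ∎

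### 6.2 The role of the group size

**Theorem 6.3.** *Suppose that $n\to\infty$, $n=o(\log g)$ and $\sigma<\delta<2\sigma-\sigma^2$. For some $\sigma$-admissible signal, w.h.p. the first step deletes a true group. Hence no run recovers this signal, whatever the value of $q$.*

*Proof.* Choose $\sigma'<\sigma$ with $\delta<2\sigma'-\sigma'^2$. Give norm one to $\lfloor\sigma'g\rfloor$ groups. Give norm $1/g$ to a further set $J$ of $\lceil e^{C_1n}\rceil=o(g)$ groups, where $C_1$ is a large constant.

For $I=J$ and for $I=\{i\}$ with $i\in J$, consider group basis pursuit for the matrix $A_{I^c}$ and the signal $\bar x_{I^c}$. Select a primal–dual solution $(x^I,v^I)$ using only $A_{I^c}$. Let $(x,v)$ be any primal–dual solution of the full problem.

W.h.p. Lemma 2.2 holds for all these matrices. At density $\sigma'$ we have $Z(1)>0$. The argument for $k=1$ in Lemma 6.1, which does not need long groups, shows that $\tau\to\tau(1)>0$ in each problem. After division by $\tau(1)$, the solutions are states with unit weights. By (4.1) and (3.5),
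$$\|v^{\{i\}}-v^J\|=o(\sqrt g),\qquad\|v-v^{\{i\}}\|\le C\|x_i-\bar x_i\| .\tag{6.2}$$

Given $A_{J^c}$, the vectors $A_i^Tv^J$, $i\in J$, are independent centered Gaussians with coordinate variance at most $C/n$. For large $C_1$, each has norm at most $1/4$ with probability at least $e^{-C_1n/2}$. So w.h.p. one of them does.

Given $A_{-i}$ satisfying the first bound in (6.2), the vector $A_i^T(v^{\{i\}}-v^J)$ has coordinate variance $o(1/n)$. Its norm exceeds $1/4$ with probability at most $e^{-2C_1n}$. Thus w.h.p. some $i\in J$ has $\|A_i^Tv^{\{i\}}\|\le1/2$.

For this $i$, monotonicity of the subdifferential on the other groups gives
$$\langle x_i-\bar x_i,\ A_i^Tv-A_i^Tv^{\{i\}}\rangle\le0 .$$
Since $\langle x_i,A_i^Tv\rangle=\|x_i\|$ and $\|A_i^Tv\|\le1$, it follows that $\|x_i\|\le3/g$. By (6.2), $\|A_i^Tv\|\le1/2+C/g<1$. Therefore $x_i=0$. ∎

### 6.3 Comparison with global minimization

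**Theorem 6.4.** *For all $q,\sigma\in(0,1)$ there is $\delta_2>\sigma$ with the following property. If $\sigma<\delta<\delta_2$ and $\bar x$ is $\sigma$-flat, then w.h.p. every global minimizer $x$ of (1.2) satisfies $\|x-\bar x\|\ge c\|\bar x\|$.*

*Proof.* Fix a small $\zeta>0$ and a set $F$ of $\lfloor\sigma\zeta g\rfloor$ groups outside $S$. Take $\xi_i=\zeta$ on $S$ and $\eta_i=\sqrt\zeta$ on $S\cup F$, with all other entries zero. The hypothesis of Lemma 2.2(ii) holds eventually if
$$\delta<\delta_2:=\sigma\,\frac{(1+\zeta)^2}{1+2\zeta}.$$
It yields a feasible point whose objective, divided by $g$, is at most
$$\sigma(1-\zeta+\zeta^2)^{q/2}+\sigma\zeta^{1+q/2}+o(1).$$
For small $\zeta$ this is below $\sigma$ by a positive constant. Apply (6.1) to a global minimizer. ∎

For $q\le2/3$, $\sigma\le4/5$ and long groups, Theorem 5.1 applies to these same instances. The algorithm therefore recovers a signal that is far from every global minimizer.

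## 7. Conclusions

For noiseless Gaussian measurements and long groups, support shrinking has the exact bounded-step threshold $\delta_q(\sigma)$. When $\sigma\le4/5$, it recovers each admissible signal at every rate above $\sigma$ if and only if $q\le2/3$. It needs neither smoothing nor knowledge of the sparsity. Its success depends on the path it takes, since global minimization fails at some of the same rates.

Several questions remain. For $q>2/3$, we proved permanent failure only near $\delta=\sigma$. In the rest of the interval $(\sigma,\delta_q(\sigma))$, the lower bound covers any fixed number of steps. Corollary 5.2 gives no explicit noise tolerance. The cases $p\ne2$ and $n\asymp\log g$ are not treated.

## 8. Appendix

We use the following standard results.

**(T1) Gaussian concentration** [16]. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $s$ with probability at most $e^{-s^2/2}$, and the same holds for the lower tail.

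**(T2) Gordon's inequality** [12,16]. Let $\Gamma$ be an $M\times N$ standard Gaussian matrix. Let $X$ be a compact subset of the unit sphere, with Gaussian width $w(X)=\mathbb E\max_{h\in X}\langle z,h\rangle$. Let $\ell_M\in[\sqrt M-1,\sqrt M]$ be the mean norm of a standard Gaussian vector in $\mathbb R^M$. Then
$$\mathbb E\min_{h\in X}\|\Gamma h\|\ge\ell_M-w(X),\qquad\mathbb E\min_{\|v\|=1}\max_{h\in X}\langle v,\Gamma h\rangle\ge w(X)-\ell_M .$$
For $k\ge k'$, all singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt{k'}+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$.

**(T3) Quadratic forms** [16]. Let $G$ be a fixed symmetric matrix with $\|G\|\le C$, and let $0<\epsilon<1$. The Hanson–Wright inequality on a $1/4$-net gives
$$\mathbb P\big(\|A_i^TGA_i-M^{-1}(\operatorname{tr}G)I\|>\epsilon\big)\le2\cdot9^ne^{-c\epsilon^2M}.$$

**(T4) Sign patterns** (Warren; Pollack and Roy; see [17, Section 6.2]). A family of $K$ real polynomials of degree at most $D$ in $k\le K$ variables has at most $(CDK/k)^k$ sign patterns in $\{-,0,+\}^K$, where $C$ is absolute.
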